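\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mm}{\mathfrak m}
\newcommand{\fs}{\mathfrak s}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\SC}{\mathcal{SC}}
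\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }

\title{Random Labels Are the Hardest to Separate:\\
Function-Counting Theory for Arbitrary Data and Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function-counting theory assesses a feature map by the fraction of dichotomies it realizes, that is, by its ability to fit labels drawn by tossing a coin. Real labels depend on the data. We prove that, for every joint distribution of data and labels, an i.i.d.\ sample is at least as likely to be linearly separable with its own labels as with random ones. The data may be low-dimensional, sparse, or discrete. We also determine the smallest possible gap between the two probabilities, given the sample size, the dimension, and the error of the best linear classifier. For distributions with a density, the inequality is a theorem of Wagner and Welzl. The general case follows from an exact inequality for finite vector configurations, which we prove using the intersection cohomology of fans. Consequently, dichotomy counts give the exact worst case over all labeling rules, and the worst-case separation capacity is twice the interpolation threshold.
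\end{abstract}

\section{Introduction}

Cover's function-counting theory \cite{Cover65} evaluates a feature map $\Phi$ through the number $C_F$ of dichotomies of an $N$-point set $F$ that become linearly separable in feature space. For points in general position this number is a universal function $C(N,M')$ of $N$ and the feature dimension $M'$. Low-dimensional data are usually not in general position. H\"aberle and B\"olcskei \cite{HB26} recently extended the counts, the separation capacity, and Cover's problem of generalization to such data.

All these quantities weight the $2^N$ dichotomies equally, so they describe labels that are fair coin tosses, independent of the data. The same is true of randomization tests of capacity \cite{Zhang17}. In an actual classification problem, the labels depend on the data, and the dichotomies that occur may form an exponentially small part of all dichotomies. They could therefore all be among the inseparable ones. The central question of this paper is: What does a dichotomy count guarantee for labels that are not random?

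Cover \cite{Cover87} conjectured that two classes with different densities are at least as likely to be separable as two classes with the same density. This follows from the continuous upper bound theorem of Wagner and Welzl \cite{WW01}, an analogue of McMullen's theorem on polytopes \cite{McMullen70}. It states that $N$ i.i.d.\ vectors with a density on $\R^{M'}$ lie in an open half-space through the origin with probability at least $2^{-N}C(N,M')$, which is Wendel's value \cite{Wendel62} for symmetric densities. Exact results are available for Gaussian data with a signal \cite{CS20,Kuchelmeister24}, and for sign-invariant laws in general position \cite{KT26}. For arbitrary laws, half-space depth determines the critical sample size up to a factor of the order of the dimension \cite{HLO23}.

For low-dimensional data the Wagner--Welzl bound is false, and the correct benchmark depends on all linear dependencies that occur with positive probability. Smoothing the distribution does not help, as it destroys these dependencies and can make inseparable samples separable. We prove the comparison with random labels without any assumption on the distribution. Our contributions are the following.

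\begin{enumerate}[label=(\roman*)]
\item Let $P_N$ be the probability that $N$ i.i.d.\ labeled points are separable. We show that always
\[
P_N\ \ge\ 2^{-N}\,\E[C_F]
\]
(Theorem~\ref{thm:main}). Equivalently, multiplying i.i.d.\ random vectors by independent random signs can only increase the probability that their convex hull contains the origin. We obtain the optimal remainder term and characterize equality. The result is deduced from a counting inequality valid for every finite list of vectors (Theorem~\ref{thm:finite}).

\item We determine the separation capacity under the least favorable labeling rule. It is asymptotically twice the interpolation threshold, whenever the latter exists (Theorem~\ref{thm:interp}). For data on several low-dimensional components, we give an explicit formula in terms of the weights of the components and the dimensions that they jointly span (Proposition~\ref{prop:mixture}).

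\item We show that random labels also minimize the probability that both labels of a new point are compatible with the sample (Theorem~\ref{thm:gen}). Below capacity, generalization is therefore ambiguous with high probability for every target.
\end{enumerate}

The proof expresses both sides of the finite inequality through bases of one polynomial ring. The basis for random labels consists of products of linear forms, as in zonotopal algebra \cite{AP10,Berget10,HR11}. The basis for the given labels comes from the combinatorial intersection cohomology \cite{BBFK02,BL03} of the cone of nonnegative dependencies. The new step is a comparison of the two bases. Its one deep input is Karu's hard Lefschetz theorem \cite{Karu04}. The use of such tools for face enumeration goes back to Stanley \cite{Stanley80,Stanley92}, and the link between separability and face numbers underlies \cite{WW01}.

Section~\ref{sec:finite} proves the finite inequality, and Section~\ref{sec:sep} the main theorem. Sections~\ref{sec:cap} and~\ref{sec:gen} treat capacity and generalization. Appendix~\ref{app:not} lists notation, and Appendices~\ref{app:cover} and~\ref{app:ih} state the results we use from function-counting theory and intersection cohomology.

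\section{A function-counting inequality}\label{sec:finite}

A finite list of vectors in $\R^{M'}$ is called \emph{separable} if some $w\in\R^{M'}$ has a positive inner product with each of them. The empty list is separable. Thus, labeled points $(f_k,y_k)$ with $y_k\in\{\pm1\}$ are $\Phi$-separable if and only if the list of the $y_k\Phi(f_k)$ is separable.

Fix $v_1,\dots,v_m\in\R^{M'}$, with repetitions and zero vectors allowed. For $S\subseteq[m]$, let $C_S$ be the number of $\sigma\in\{\pm1\}^S$ such that $(\sigma_ev_e)_{e\in S}$ is separable. We also consider the list in which every vector appears twice: put $\mathcal I=[m]\times\{1,2\}$ and $u_{(e,1)}=u_{(e,2)}=v_e$. For $j\in\N_0$, set
\[
a_j=\bigl|\{S\subseteq\mathcal I: |S|=j,\ (u_i)_{i\in S}\text{ is separable}\}\bigr|,
\qquad
c_j=\sum_{S\subseteq[m],\,|S|=j}C_S .
\]
The numbers $a_j$ depend on the signs of the $v_e$, while the numbers $c_j$ do not.

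\begin{theorem}\label{thm:finite}
Let $1\le N\le m$, and let $r$ be the rank of $v_1,\dots,v_m$.
\begin{enumerate}[label=(\alph*)]
\item We have $a_N\ge c_N$.
\item Suppose that $N>r$, that all $v_e$ are nonzero, and that the list $v_1,\dots,v_m$ becomes separable after removing $k$ of its entries. Then, with $D=2m-r-1$,
\begin{equation}\label{eq:finite-rem}
a_N-c_N\ \ge\ \sum_{K=2k}^{D-2k}\binom{\min\{K,D-K\}-2k+r}{r}\binom{D-K}{N-r-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The number $c_N$ counts the separable $N$-element sublists of $(v_1,-v_1,\dots,v_m,-v_m)$. Part (a) hence compares two labelings of the same doubled point set.
\end{remark}

The proof rests on two lemmata, each providing a basis of a symmetric algebra $\Sym(V)$. For $B\subseteq[m]$, we write $v^{B^c}=\prod_{e\in[m]\setminus B}v_e\in\Sym(V)$. Identities in $t$ are identities of formal power series.

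\begin{lemma}\label{lem:random}
Let $V\subseteq\R^{M'}$ be a subspace containing $v_1,\dots,v_m$. There is a family $\mathcal B'$ of pairs $(B,q)$, with $B\subseteq[m]$ and $q\in\Sym(V)$ homogeneous, such that the products $q\,v^{B^c}$ form a basis of $\Sym(V)$ and
\begin{equation}\label{eq:random}
\sum_{(B,q)\in\mathcal B'}t^{|B|-\rk B+\deg q}=\sum_{j=0}^m c_j\,t^{m-j}(1-t)^{j-\dim V}.
\end{equation}
\end{lemma}
\begin{proof}
See Section~\ref{sub:random}.
\end{proof}

\begin{lemma}\label{lem:true}
Let $V$ be the span of $v_1,\dots,v_m$, and let $r=\dim V$. There are a homogeneous basis $\mathcal B$ of $\Sym(V)$ and integers $\ell(\beta)\ge2\deg\beta$, $\beta\in\mathcal B$, such that the following holds with $W_p=\operatorname{span}\{\beta\in\mathcal B:\ell(\beta)\le p\}$.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\sum_{\beta\in\mathcal B}t^{\ell(\beta)-\deg\beta}=\sum_{j=0}^{2m}a_j\,t^{2m-j}(1-t)^{j-r}$.
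\item For all $B\subseteq[m]$ and all homogeneous $q\in\Sym(V)$, we have $q\,v^{B^c}\in W_{2m-\rk B+2\deg q}$.
\item If $(v_e)_{e\in B}$ is separable, then every multiple of $(v^{B^c})^2$ in $\Sym^d(V)$ lies in $W_{2d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sub:true}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Apply both lemmata with $V$ the span of $v_1,\dots,v_m$.

\step{Step 1: Comparison of the bases.}
For $\beta'=(B,q)\in\mathcal B'$, let $\deg\beta'=m-|B|+\deg q$ be the degree of $q\,v^{B^c}$, and put $\ell'(\beta')=2m-\rk B+2\deg q$. Multiplying \eqref{eq:random} by $t^m$ gives
\begin{equation}\label{eq:random2}
\sum_{\beta'\in\mathcal B'}t^{\ell'(\beta')-\deg\beta'}=\sum_{j=0}^{2m}c_j\,t^{2m-j}(1-t)^{j-r}.
\end{equation}
For $K,d\in\N_0$, define
\begin{align*}
h_{K,d}&=|\{\beta\in\mathcal B:\deg\beta=d,\ \ell(\beta)\le K+d\}|,\\
h'_{K,d}&=|\{\beta'\in\mathcal B':\deg\beta'=d,\ \ell'(\beta')\le K+d\}|.
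\end{align*}
Then $h_{K,d}$ is the dimension of $W_{K+d}\cap\Sym^d(V)$, and it vanishes for $d>K$. By Lemma~\ref{lem:true}(b), this space contains the linearly independent products counted by $h'_{K,d}$. Hence
\begin{equation}\label{eq:compare}
h_{K,d}\ge h'_{K,d},\qquad\text{and so}\qquad H_K\coloneqq\sum_{d\ge0}(h_{K,d}-h'_{K,d})\ge0 .
\end{equation}
Subtracting \eqref{eq:random2} from Lemma~\ref{lem:true}(a) and dividing by $1-t$, we obtain
\begin{equation}\label{eq:H}
\sum_{K\ge0}H_Kt^K=\sum_{j=0}^{2m}(a_j-c_j)\,t^{2m-j}(1-t)^{j-r-1}.
\end{equation}

\step{Step 2: Proof of (a).}
Suppose first that $N\ge r$. Multiply \eqref{eq:H} by $(1-t)^{r-N}$, a series with nonnegative coefficients, and consider the coefficient of $t^{2m-N}$. On the right-hand side, the terms with $j>N$ are polynomials of degree at most $2m-N-1$, and the terms with $j<N$ are divisible by $t^{2m-N+1}$. The coefficient is therefore $a_N-c_N$, and it is nonnegative by \eqref{eq:compare}. For $N>r$, the resulting identity reads
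\begin{equation}\label{eq:extract}
a_N-c_N=\sum_{K=0}^{D}H_K\binom{D-K}{N-r-1}.
\end{equation}
If $N<r$, choose a linear map $V\to\R^N$ that is injective on the span of any $N$ of the $v_e$; a generic map has this property. It preserves the linear dependencies among any $N$ of the vectors, so by \ref{B:gordan} it preserves $a_N$ and $c_N$. The images have rank $N$, and the previous case applies.

\step{Step 3: Proof of (b).}
Let $(v_e)_{e\in B}$ be separable with $|B|=m-k$. Then $(v^{B^c})^2$ is nonzero and of degree $2k$. Suppose that $2k\le d\le\min\{K,D-K\}$. Since $K+d\ge2d$, Lemma~\ref{lem:true}(c) gives $h_{K,d}\ge\dim\Sym^{d-2k}(V)$. Since $K+d\le D<2m-r\le\ell'(\beta')$ for all $\beta'$, we have $h'_{K,d}=0$. Summing over these $d$, and using \eqref{eq:compare} for all other $d$, yields
\[
H_K\ge\binom{\min\{K,D-K\}-2k+r}{r},\qquad 2k\le K\le D-2k .
\]
Substitution into \eqref{eq:extract} completes the proof.
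\end{proof}

\subsection{Proof of Lemma~\ref{lem:random}}\label{sub:random}

We use induction on $m$, with the deletion--contraction argument familiar from \cite{AP10,Berget10}. For $m=0$, take $B=\emptyset$ and let $q$ run through a monomial basis. Both sides of \eqref{eq:random} then equal $(1-t)^{-\dim V}$.

Let $m\ge1$, and let $\mathcal B'_1$ be a family for $v_1,\dots,v_{m-1}$ in $V$, with $G_1(t)$ the common value of the two sides of \eqref{eq:random}. If $v_m=0$, replace each $(B,q)\in\mathcal B'_1$ by $(B\cup\{m\},q)$. The products are unchanged, and the left-hand side becomes $tG_1(t)$. So does the right-hand side, since $C_S=0$ whenever $m\in S$.

If $v_m\ne0$, let $\bar v_e$ be the orthogonal projection of $v_e$ onto $\bar V=V\cap v_m^\perp$. Let $\mathcal B'_2$, $G_2(t)$, and $\bar C_S$ refer to $\bar v_1,\dots,\bar v_{m-1}$ in $\bar V$. Set
\[
\mathcal B'=\mathcal B'_1\cup\{(B\cup\{m\},q):(B,q)\in\mathcal B'_2\}.
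\]
The projection induces a surjection $\Sym(V)\to\Sym(\bar V)$ with kernel $v_m\Sym(V)$. The products from the first part of $\mathcal B'$ now contain the factor $v_m$ and form a basis of this kernel. Those from the second part map to a basis of $\Sym(\bar V)$. Together, they form a basis of $\Sym(V)$.

For $B\subseteq[m-1]$, the rank of $(v_e)_{e\in B\cup\{m\}}$ exceeds that of $(\bar v_e)_{e\in B}$ by one. Hence the left-hand side of \eqref{eq:random} is $G_1+G_2$. By \ref{B:rec}, $C_{S\cup\{m\}}=C_S+\bar C_S$ for $S\subseteq[m-1]$. The right-hand side is therefore $tG_1+(1-t)G_1+G_2$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:true}}\label{sub:true}

\step{Step 1: Sheaves on the cyclic sets.}
Let $R=\R[x_i:i\in\mathcal I]$, and let $\pi\colon R\to\Sym(V)$ be the surjection $x_i\mapsto u_i$. Denote by $\Lambda$ the space of linear forms $\sum_i\lambda_ix_i$ with $\sum_i\lambda_iu_i=0$. It generates a polynomial subring $A=\Sym(\Lambda)\subseteq R$ in $2m-r$ variables. With $\mm=\Lambda A$, we have $\ker\pi=\mm R$.

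For $Z\subseteq\mathcal I$, let $\Lambda_Z$ consist of the forms in $\Lambda$ that are supported in $Z$, and put
\[
\delta(Z)=\dim\Lambda_Z=|Z|-\rk Z,\qquad A_Z=A/\Lambda_ZA .
\]
Call $Z$ \emph{cyclic} if it is the support of a form in $\Lambda$ with nonnegative coefficients. The empty set is cyclic, and unions of cyclic sets are cyclic. By \ref{B:gordan}, $(u_i)_{i\in S}$ is separable if and only if $S$ contains no nonempty cyclic set. From now on, $Y$, $Z$, $Z'$, and $Z''$ denote cyclic sets.

A \emph{sheaf} $\cM$ consists of nonnegatively graded $A_Z$-modules $\cM(Z)$ and degree-preserving $A$-linear restriction maps $\cM(Z)\to\cM(Z')$, for $Z\subseteq Z'$, compatible with composition. Let $\cM(\partial Z)$ be the module of families $(\psi_{Z'})_{Z'\supsetneq Z}$, $\psi_{Z'}\in\cM(Z')$, that are compatible with restriction, and let
\[
\cM^\circ(Z)=\ker\bigl(\cM(Z)\to\cM(\partial Z)\bigr).
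\]
We claim that for every $Y$ there is a sheaf $\cL_Y$ with the following properties.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} $\cL_Y(Z)=0$ unless $Z\subseteq Y$, and $\cL_Y(Y)=\cL_Y^\circ(Y)=A_Y$.
\item\label{L2} For $Z\subsetneq Y$, the map $\cL_Y(Z)\to\cL_Y(\partial Z)$ is bijective modulo $\mm$.
\item\label{L3} For $Z\subseteq Y$, the modules $\cL_Y(Z)$ and $\cL_Y^\circ(Z)$ are free of finite rank over $A_Z$. If the first has a basis in degrees $d_1,d_2,\dots$, then $2d_i\le\delta(Y)-\delta(Z)$, and the second has a basis in degrees $\delta(Y)-\delta(Z)-d_i$.
\end{enumerate}
Indeed, let $\Gamma_Y$ be the cone of forms in $\Lambda_Y$ with nonnegative coefficients. It is pointed, and it spans $\Lambda_Y$ because $Y$ is cyclic. Its faces are precisely the $\Gamma_Z$ with $Z\subseteq Y$. The dual cone $\Gamma_Y^\vee\subseteq\Lambda_Y^*$ is thus pointed, with faces $\tau_Z=\Gamma_Y^\vee\cap\Lambda_Z^\perp$, ordered by reverse inclusion of the sets $Z$. The face $\tau_Z$ has dimension $\delta(Y)-\delta(Z)$, and the ring of polynomial functions on its span is $\Sym(\Lambda_Y/\Lambda_Z)$. Let $\mathcal E$ be the sheaf that Theorem~\ref{thm:ih} associates with $\Gamma_Y^\vee$. Set
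\[
\cL_Y(Z)=A\otimes_{\Sym(\Lambda_Y)}\mathcal E(\tau_Z)\quad\text{for }Z\subseteq Y,
\]
and $\cL_Y(Z)=0$ otherwise. As $A$ is free over $\Sym(\Lambda_Y)$, the tensor product commutes with kernels and with the formation of compatible families. It also leaves the reduction modulo the homogeneous maximal ideal unchanged. Hence \ref{L1}--\ref{L3} follow from Theorem~\ref{thm:ih}.

\step{Step 2: Decomposition of the polynomial ring.}
Define a sheaf by $\cG(Z)=R/(x_i:i\in Z)=\R[x_i:i\notin Z]$, with restriction given by setting variables to zero. The kernel of $\Lambda\to\cG(Z)$ is $\Lambda_Z$. Thus $A_Z$ is a subring of $\cG(Z)$ generated by linear forms, and $\cG(Z)$ is free over $A_Z$.

Moreover, $\cG(Z)\to\cG(\partial Z)$ is surjective. To see this, let $(\psi_{Z'})$ be a compatible family. If a monomial involves no variable from $Z'\cup Z''$, then its coefficients in $\psi_{Z'}$ and $\psi_{Z''}$ both equal its coefficient in $\psi_{Z'\cup Z''}$. Assign this common coefficient to every monomial that avoids some $Z'\supsetneq Z$, and zero to all others. This defines a preimage.

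We deduce that
\begin{equation}\label{eq:decomp}
\cG\cong\bigoplus_\alpha\cL_\alpha,\qquad\text{where $\cL_\alpha$ is $\cL_{Y_\alpha}$ with degrees raised by $b_\alpha\in\N_0$.}
\end{equation}
This is the decomposition theorem of \cite{BBFK02,BL03}. We repeat its short proof, because $\cG(Z)$ need not be finitely generated over $A_Z$.

Order the cyclic sets so that supersets come first, and proceed by induction. Suppose that $\cM$ is a direct sum of shifted sheaves $\cL_Y$, with $Y$ preceding $Z$, and that $\cM$ has been identified with $\cG$ on all sets preceding $Z$, compatibly with restriction. Then $\cM(\partial Z)=\cG(\partial Z)$. By \ref{L1} and \ref{L2}, the map $\cM(Z)\to\cM(\partial Z)$ is bijective modulo $\mm$, and hence surjective by the graded Nakayama lemma. Both $\cM(Z)$ and $\cG(Z)$ are free over $A_Z$ and surject onto $\cG(\partial Z)$. So there are degree-preserving $A_Z$-linear maps
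\[
\iota\colon\cM(Z)\to\cG(Z),\qquad\rho\colon\cG(Z)\to\cM(Z)
\]
that commute with these surjections. The composition $\rho\iota$ is the identity modulo $\mm$. Thus $\mathrm{id}-\rho\iota$ is nilpotent in each degree, and $\rho\iota$ is invertible. It follows that $\iota$ is injective and that $\cG(Z)=\iota(\cM(Z))\oplus\ker\rho$. The module $\ker\rho$ restricts to zero in $\cG(\partial Z)$. It is free, being a graded direct summand of a nonnegatively graded free module. For each element of a homogeneous basis of $\ker\rho$, add a correspondingly shifted copy of $\cL_Z$ to $\cM$. By \ref{L1}, this changes nothing on the preceding sets, and it extends the identification to $Z$. This proves \eqref{eq:decomp}.

\step{Step 3: The basis, and proof of (a) and (c).}
By \eqref{eq:decomp}, $R=\cG(\emptyset)=\bigoplus_\alpha\cL_\alpha(\emptyset)$. Choose a homogeneous $A$-basis of each summand. The images of these elements under $\pi$ form a basis $\mathcal B$ of $\Sym(V)=R/\mm R$. If $\beta\in\mathcal B$ comes from the summand $\alpha$, set
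\[
\ell(\beta)=\ell_\alpha\coloneqq2b_\alpha+\delta(Y_\alpha).
\]
The resulting spaces $W_p$ are a combinatorial version of the perverse filtration \cite{BBD82}.

Apply \ref{L3} with $Z=\emptyset$. A basis element $\beta$ of degree $b_\alpha+d_i$ satisfies $2\deg\beta\le\ell(\beta)$. It corresponds to a basis element of $\cL_\alpha^\circ(\emptyset)$ of degree $b_\alpha+\delta(Y_\alpha)-d_i=\ell(\beta)-\deg\beta$. Hence the Hilbert series of $\cG^\circ(\emptyset)=\bigoplus_\alpha\cL^\circ_\alpha(\emptyset)$ equals
\[
(1-t)^{-(2m-r)}\sum_{\beta\in\mathcal B}t^{\ell(\beta)-\deg\beta}.
\]
On the other hand, $\cG^\circ(\emptyset)$ is the ideal of $R$ spanned by the monomials that involve a variable from every nonempty cyclic set. These are the monomials whose absent variables index a separable list. The Hilbert series is therefore also $\sum_ja_j\bigl(t/(1-t)\bigr)^{2m-j}$, and (a) follows.

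If $Y_\alpha\ne\emptyset$, then $\cL_\alpha^\circ(\emptyset)\subseteq\mm\cL_\alpha(\emptyset)$ by \ref{L2}. So the ideal $\pi(\cG^\circ(\emptyset))$ is spanned by basis elements from summands with $Y_\alpha=\emptyset$, and these satisfy $\ell(\beta)=2\deg\beta$. If $(v_e)_{e\in B}$ is separable, then $\prod_{e\notin B}x_{(e,1)}x_{(e,2)}$ lies in $\cG^\circ(\emptyset)$. Its image under $\pi$ is $(v^{B^c})^2$, which proves (c).

\step{Step 4: Proof of (b).}
Let $\tilde q\in R$ be a homogeneous preimage of $q\neq0$, and put $\psi=\tilde q\prod_{e\notin B}x_{(e,1)}$, so that $\pi(\psi)=q\,v^{B^c}$. It suffices to show that $\ell_\alpha\le2m-\rk B+2\deg q$ whenever $\psi$ has a nonzero component in $\cL_\alpha(\emptyset)$. Fix such an $\alpha$. For every cyclic $Z$, let
\[
\bar Z=\bigl\{e\in[m]:v_e\in\operatorname{span}(u_i)_{i\in Z}\bigr\},\qquad
\psi_Z=\tilde q\prod_{e\notin B\cup\bar Z}x_{(e,1)}\ \in\cG(Z).
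\]
If $e\in\bar Z$, say $v_e=\sum_{i\in Z}\lambda_iu_i$, then $x_{(e,1)}$ acts on $\cG(Z)$ in the same way as the element $x_{(e,1)}-\sum_{i\in Z}\lambda_ix_i$ of $\Lambda$. Consequently, $\psi\in A\psi_\emptyset$, and
\begin{equation}\label{eq:multiple}
\text{for $Z\subseteq Z'$, the restriction of $\psi_Z$ to $\cG(Z')$ lies in $A\psi_{Z'}$.}
\end{equation}
In particular, $\psi_\emptyset$ has a nonzero component in $\cL_\alpha(\emptyset)$. Choose $Z$ maximal such that $\psi_Z$ has a nonzero component in $\cL_\alpha(Z)$. Then $Z\subseteq Y_\alpha$. By \eqref{eq:multiple} and maximality, this component restricts to zero on every $Z'\supsetneq Z$, so it lies in $\cL_\alpha^\circ(Z)$. By \ref{L3}, that module vanishes in degrees below $b_\alpha+(\delta(Y_\alpha)-\delta(Z))/2$. We conclude that
\[
\ell_\alpha\le2\deg\psi_Z+\delta(Z).
\]
Finally, $Z\subseteq\bar Z\times\{1,2\}$ gives $\delta(Z)\le2|\bar Z|-\rk Z$, and the definition of $\bar Z$ gives $\rk B\le\rk Z+|B\setminus\bar Z|$. Therefore
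\begin{align*}
\ell_\alpha&\le2\bigl(\deg q+m-|\bar Z|-|B\setminus\bar Z|\bigr)+2|\bar Z|-\rk Z\\
&=2m+2\deg q-2|B\setminus\bar Z|-\rk Z\ \le\ 2m+2\deg q-\rk B,
\end{align*}
which completes the proof. \qed

\section{Separation under arbitrary labels}\label{sec:sep}

Let $\mu$ be a probability measure on a pattern set $E$, and let $\Phi\colon E\to\R^{M'}$ be measurable. Let $(f,y)$ be a random element of $E\times\{\pm1\}$ with $f\sim\mu$. We call the conditional law of $y$ given $f$ the \emph{labeling rule}; it may be deterministic or noisy. For independent copies $(f_k,y_k)$ of $(f,y)$ and $F=(f_1,\dots,f_N)$, define
\[
P_N=\Prob\bigl[(y_k\Phi(f_k))_{k=1}^N\text{ is separable}\bigr],\qquad Q_N=2^{-N}\E[C_F].
\]
Thus $Q_N$ is the value of $P_N$ for \emph{random labels}, that is, for $y$ uniform and independent of $f$. Let $r$ be the dimension of the smallest subspace that contains $\Phi(f)$ almost surely, and let
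\[
\varepsilon=\inf_{w\in\R^{M'}}\Prob\bigl[y\ip{\Phi(f)}{w}\le0\bigr]
\]
be the optimal error of a linear classifier. If $\Phi(f)\ne0$ almost surely, then $\varepsilon\le1/2$. Indeed, almost every $w$ satisfies $\Prob[\ip{\Phi(f)}{w}=0]=0$, and for such $w$ the errors of $w$ and $-w$ sum to one.

\begin{theorem}\label{thm:main}
For every $\mu$, every $\Phi$, every labeling rule, and every $N\in\N$,
\begin{equation}\label{eq:main}
P_N\ge Q_N .
\end{equation}
If $\Phi(f)\ne0$ almost surely, then moreover
\begin{equation}\label{eq:sharp}
P_N-Q_N\ \ge\ \Delta_{N,r}(\varepsilon)\coloneqq\sum_{j=r+1}^N\binom Nj(1-2\varepsilon)^j\,\varepsilon^{N-j}\Bigl(1-\frac{C(j,r)}{2^j}\Bigr).
\end{equation}
For every $r\in\N$ and $\varepsilon\in[0,1/2)$, there is a distribution for which \eqref{eq:sharp} is an equality for all $N$.
\end{theorem}

\begin{proof}
\step{Step 1: Proof of \eqref{eq:main}.}
Let $m\ge N$, and apply Theorem~\ref{thm:finite} to $v_e=y_e\Phi(f_e)$, $e\in[m]$. Since $C_S$ does not depend on the labels, $\E[c_N]=2^N\binom mNQ_N$. Exactly $2^N\binom mN$ of the $N$-element subsets of $\mathcal I$ contain at most one copy of each $v_e$, and each of these is separable with probability $P_N$. Their proportion $\omega_m=2^N\binom mN/\binom{2m}N$ tends to one as $m\to\infty$. Hence
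\begin{equation}\label{eq:limit}
0\le\E\Bigl[(a_N-c_N)\Big/\tbinom{2m}{N}\Bigr]\le\omega_m(P_N-Q_N)+1-\omega_m\longrightarrow P_N-Q_N .
\end{equation}

\step{Step 2: Proof of \eqref{eq:sharp}.}
We may assume $N>r$ and $\varepsilon<1/2$. Fix $w$ with error $\theta<1/2$, and let $k_m$ be the number of $e\in[m]$ with $\ip{v_e}{w}\le0$. Almost surely, $k_m/m\to\theta$, and $v_1,\dots,v_m$ have rank $r$ for all large $m$. Divide \eqref{eq:finite-rem}, with $k=k_m$, by $\binom{2m}N\sim(2m)^N/N!$. The right-hand side converges as a Riemann sum in $\xi=K/(2m)$. By \eqref{eq:limit} and Fatou's lemma,
\[
P_N-Q_N\ge\frac{N!}{r!\,(N-r-1)!}\int_\theta^{1-\theta}\bigl(\min\{\xi,1-\xi\}-\theta\bigr)^r(1-\xi)^{N-r-1}\,d\xi .
\]
Substitute $1-\xi=\theta+(1-2\theta)z$ and expand the last factor by the binomial theorem. The right-hand side becomes $\sum_{j=r+1}^N\binom Nj(1-2\theta)^j\theta^{N-j}\chi_j$, where
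\[
\chi_j=\frac{j!}{r!\,(j-r-1)!}\int_0^1\min\{z,1-z\}^r\,z^{j-r-1}\,dz .
\]
The interval $[0,1/2]$ contributes $2^{-j}\binom{j-1}{r}$ to $\chi_j$. The interval $[1/2,1]$ contributes an incomplete beta integral equal to $\Prob[\Bin(j,1/2)\ge r+1]$. Their sum is $\Prob[\Bin(j-1,1/2)\ge r]=1-2^{-j}C(j,r)$. Thus $P_N-Q_N\ge\Delta_{N,r}(\theta)$, and we let $\theta$ tend to $\varepsilon$.

\step{Step 3: Sharpness.}
Let $\Phi$ be the identity on $\R^r$ and $u$ a unit vector. With probability $2\varepsilon$, let $f=u$ with a uniform label. Otherwise, let $y=1$ and $f=u+\zeta$, with $\zeta$ standard Gaussian in $u^\perp$. Every classifier errs on at least one of $(u,1)$ and $(u,-1)$, so the optimal error is $\varepsilon$, attained at $w=u$.

Condition on the sample containing $j$ points of the second kind, and let $U$ be the list of their signed feature vectors. By \ref{B:rec}, the conditional probability of separability is
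\[
2^{-(N-j)}\Bigl(\Prob[U\text{ is separable}]+\mathbf 1_{\{j<N\}}\Prob[\text{the projection of $U$ onto $u^\perp$ is separable}]\Bigr),
\]
both for the given labels and for random labels. The second probability is the same in both cases, as $\zeta$ is symmetric. The first is $1$ for the given labels. For random labels it is $1$ if $j\le r$, and $2^{-j}C(j,r)$ otherwise, by \ref{B:cover}. Averaging the difference with the weights $\binom Nj(1-2\varepsilon)^j(2\varepsilon)^{N-j}$ gives $\Delta_{N,r}(\varepsilon)$.
\end{proof}

\begin{corollary}[Equality]
Suppose that $X=y\Phi(f)$ is nonzero almost surely, and let $N>r$. Then $P_N=Q_N$ if and only if $X/\|X\|$ and $-X/\|X\|$ have the same law.
\end{corollary}
\begin{proof}
Separability depends only on directions, so symmetry implies equality. Conversely, equality forces $\varepsilon=1/2$, since otherwise the term $j=N$ in \eqref{eq:sharp} is positive. Thus the origin has probability zero, and every closed half-space with the origin on its boundary has probability at least $1/2$. By a theorem of Rousseeuw and Struyf \cite{RS04}, these two properties imply that $X/\|X\|$ is symmetric.
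\end{proof}

\begin{remark}[Convex hulls and rankings]
By \ref{B:gordan}, inequality \eqref{eq:main} says that
\[
\Prob\bigl[0\in\operatorname{conv}(X_1,\dots,X_N)\bigr]\le\Prob\bigl[0\in\operatorname{conv}(\sigma_1X_1,\dots,\sigma_NX_N)\bigr]
\]
for arbitrary i.i.d.\ vectors $X_k$ and independent uniform signs $\sigma_k$. For example, let the $X_k$ be differences of standard basis vectors. Then the inequality says that i.i.d.\ pairwise comparisons, however cyclic the underlying preferences, are at least as likely to be consistent with a ranking as the same comparisons decided by coin tosses.
\end{remark}

The next two remarks show that several natural variants of Theorem~\ref{thm:main} are false.

\begin{remark}[Margins, weak separation, and sampling]
Let $X$ be uniform on three unit vectors in $\R^2$ that sum to zero. Two samples can be separated by a unit vector with margin $3/4$ with probability $1/3$, compared with $1/2$ for random labels. Three samples satisfy $\ip{X_k}{w}\ge0$, $k=1,2,3$, for some $w\ne0$ with probability $7/9$, compared with $17/18$. Three samples drawn without replacement are separable with probability $0$, compared with $3/4$.
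\end{remark}

\begin{remark}[Label noise can help]
One cannot prove \eqref{eq:main} by showing that $P_N$ decreases as label noise is added. Let $\Phi(f)=(1,f)$ on $\R^2$ and $N=4$. With probability $\theta$, let $f=0$ and $y=-1$. Otherwise, let $f$ be uniform on the unit circle and $y=1$. Now flip each label independently with probability $\eta$. Four points on the circle need two flips to become inseparable. Suppose next that exactly one point is the center. With probability $1/4$ it lies in the triangle formed by the others, and inseparability requires zero or four flips. Otherwise, inseparability requires one specific flip or the complementary three. Hence the derivative of $P_4$ at $\eta=0$ is $4\theta(\frac14\cdot4-\frac34)+O(\theta^2)=\theta+O(\theta^2)$, which is positive for small $\theta$.
\end{remark}

\section{Separation capacity under arbitrary labels}\label{sec:cap}

The separation capacities of \cite{Cover65,HB26} require half of all dichotomies to be separable. The following version instead requires a guarantee for each classification problem on the data.

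\begin{definition}
The \emph{worst-case separation capacity} $\SC(\Phi,\mu)$ is the largest $N\in\N_0$ such that $P_N\ge1/2$ for every labeling rule.
\end{definition}

By Theorem~\ref{thm:main}, the minimum of $P_N$ over all labeling rules is $Q_N$. Hence
\begin{equation}\label{eq:cap}
\SC(\Phi,\mu)=\max\bigl\{N:\E[C_F]\ge2^{N-1}\bigr\},
\end{equation}
so this capacity is determined exactly by dichotomy counts.

Let $I_k$ be the probability that $\Phi(f_1),\dots,\Phi(f_k)$ are linearly independent, that is, that all real targets on $k$ sample points can be interpolated. A sequence of pairs $(\Phi,\mu)$ has \emph{interpolation threshold} $\kappa\to\infty$ if $I_{\lfloor(1-\eta)\kappa\rfloor}\to1$ and $I_{\lceil(1+\eta)\kappa\rceil}\to0$ for every $\eta\in(0,1)$. The next result extends Cover's factor of two to all data distributions and all labeling rules.

\begin{theorem}\label{thm:interp}
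Let $L\sim\Bin(N,1/2)$. For every labeling rule,
\begin{equation}\label{eq:interp}
1-P_N\le2\,\E[1-I_L],\qquad\text{while}\qquad Q_N\le\E[I_L].
\end{equation}
In particular, $\SC(\Phi,\mu)=(2+o(1))\kappa$ along every sequence with interpolation threshold $\kappa$.
\end{theorem}
\begin{proof}
Retain each point of $F$ independently with probability $1/2$. Let $I(F)$ be the conditional probability, given $F$, that the retained feature vectors are linearly independent. Then $\E[I(F)]=\E[I_L]$. By \ref{B:winder},
\[
2I(F)-1\le2^{-N}C_F\le I(F).
\]
Both bounds are known; the lower one is used in this form by Anthony \cite[Lemma~2]{Anthony26}. Taking expectations and applying Theorem~\ref{thm:main} gives \eqref{eq:interp}. The last claim follows from \eqref{eq:cap} and the law of large numbers, since $I_k$ and $Q_N$ are nonincreasing.
\end{proof}

We now turn to low-dimensional data. Let $\mu=\sum_{j=1}^Jp_j\mu_j$ be a mixture of probability measures with weights $p_j>0$. Assume that, under $\mu_j$, the vector $\Phi(f)$ lies almost surely in a subspace $V_j\ne\{0\}$, and lies in any given proper subspace of $V_j$ with probability zero. This holds if $\mu_j$ has a density with respect to $s$-dimensional Hausdorff measure on a component $E_j$ of the decomposition in \cite[Section~3.3]{HB26}, with $V_j=\operatorname{span}\Phi(E_j)\neq\{0\}$. The subspaces may intersect arbitrarily. For $\fs\subseteq[J]$, put $d(\fs)=\dim\sum_{j\in\fs}V_j$ and $p(\fs)=\sum_{j\in\fs}p_j$, and let
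\[
s^*=\min_j\dim V_j,\qquad\kappa=\min_{\emptyset\ne\fs\subseteq[J]}\frac{d(\fs)}{p(\fs)} .
\]

\begin{proposition}\label{prop:mixture}
Let $\eta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $N\le2(1-\eta)\kappa$, then $P_N\ge1-2^{J+1}e^{-\eta^2s^*/2}$ for every labeling rule.
\item If $N\ge2\kappa/(1-\eta)$, then $Q_N\le e^{-\eta^2s^*/2}$.
\end{enumerate}
In particular, $\SC(\Phi,\mu)=(2+o(1))\kappa$ as $s^*/J\to\infty$.
\end{proposition}
\begin{proof}
Retain each sample point with probability $1/2$, and let $L_\fs\sim\Bin(N,p(\fs)/2)$ count the retained points drawn from the components in $\fs$. Linear independence of the retained feature vectors requires $L_\fs\le d(\fs)$ for all $\fs$.

This condition is also almost surely sufficient. Indeed, fix the components from which the retained points are drawn. By Rado's theorem \cite{Rado42}, finitely many subspaces admit linearly independent representatives if every $k$ of them span at least $k$ dimensions, for all $k$. So, under the condition, some maximal minor of the matrix of retained vectors is a nonzero multilinear form on the product of the corresponding $V_j$. Such a form is nonzero almost surely, by induction on the number of arguments, because proper subspaces have probability zero.

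In case (a), $\E[L_\fs]\le(1-\eta)d(\fs)$ for every $\fs\neq\emptyset$. Markov's inequality applied to $(1-\eta)^{-L_\fs}$ gives
\[
\Prob[L_\fs>d(\fs)]\le e^{d(\fs)(\eta+\ln(1-\eta))}\le e^{-\eta^2s^*/2}.
\]
A union bound and \eqref{eq:interp} prove (a). In case (b), let $\fs$ attain the minimum defining $\kappa$. Then $s^*\le d(\fs)\le(1-\eta)\E[L_\fs]$, and Chernoff's bound gives $\Prob[L_\fs\le d(\fs)]\le e^{-\eta^2s^*/2}$. The claim again follows from \eqref{eq:interp}.
\end{proof}

\begin{remark}
For a dataset consisting of the components $E_1,\dots,E_J$, the $s$-separation capacity of \cite[Section~4]{HB26} is $2s^*$. It accounts for samples that lie entirely in the smallest component. We always have $\kappa\ge s^*$. For $J$ equally weighted components with independent spans of equal dimension, $\kappa=Js^*$. In this case, if $s^*$ is large compared with $J$, about $J$ times as many i.i.d.\ points can be separated, whatever the labeling rule.
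\end{remark}

\section{Generalization under arbitrary labels}\label{sec:gen}

A point $g\in E$ is \emph{ambiguous} with respect to a labeled sample if adding $g$ with either label gives a $\Phi$-separable sample \cite{Cover65}. In \cite{Cover65,HB26}, ambiguity is analyzed for a dichotomy chosen uniformly among the separable ones. Theorem~\ref{thm:main} yields bounds for every fixed labeling rule.

For a finite list $G$ of test points, let $T_\Phi(G)$ be the number of labelings of $G$ that are $\Phi$-separable together with the sample $(f_k,y_k)_{k=1}^N$. Thus $g$ is ambiguous if and only if $T_\Phi(g)=2$.

\begin{theorem}\label{thm:gen}
The following holds for every labeling rule.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $G$, we have $\E[T_\Phi(G)]\ge2^{-N}\E[C_{(F,G)}]$.
\item If $\Phi(f)\ne0$ almost surely, and $g\sim\mu$ is independent of the sample, then
\[
\Prob[g\text{ is ambiguous}]\ge2Q_{N+1}-Q_N .
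\]
\end{enumerate}
Both inequalities are equalities for random labels.
\end{theorem}
\begin{proof}
For $\Phi(g)\ne0$, let $\Phi_g$ be $\Phi$ followed by the orthogonal projection onto $\Phi(g)^\perp$. By \ref{B:rec},
\begin{equation}\label{eq:T}
T_\Phi(G,g)=T_\Phi(G)+T_{\Phi_g}(G).
\end{equation}
If $\Phi(g)=0$, then $T_\Phi(G,g)=0$. Moreover, $T_\Phi(\emptyset)$ indicates whether the sample is $\Phi$-separable. By induction, $T_\Phi(G)$ is a sum of indicators that the sample is $\Psi$-separable, over a finite list of feature maps $\Psi$ determined by $\Phi$ and $G$. By Theorem~\ref{thm:main}, random labels minimize the expectation of each indicator. For random labels, $\E[T_\Phi(G)]=2^{-N}\E[C_{(F,G)}]$, which proves (a).

A $\Phi_g$-separable sample is $\Phi$-separable. Hence, by \eqref{eq:T}, $g$ is ambiguous if and only if the sample is $\Phi_g$-separable. Given $g$, the probability of this event is again minimized by random labels, for which it equals $2^{-N}\E[C_{(F,g)}-C_F\mid g]$. Averaging over $g$ proves (b).
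\end{proof}

In the setting of Proposition~\ref{prop:mixture}, it follows that
\[
\Prob[g\text{ is ambiguous}]\ge1-2^{J+2}e^{-\eta^2s^*/2}\qquad\text{whenever }N+1\le2(1-\eta)\kappa .
\]
Thus, below twice the interpolation threshold, separability alone determines the label of almost no new point. This includes labels produced without noise by a linear classifier.

\appendix

\section{Notation}\label{app:not}

We write $[m]=\{1,\dots,m\}$ and $\N_0=\N\cup\{0\}$. We use $0^0=1$, and $\binom nk=0$ for $0\le n<k$; empty sums are zero. The binomial distribution is denoted by $\Bin(n,p)$. For an index set $S$, $\rk S$ is the rank of the vectors indexed by $S$. For a list $F=(f_1,\dots,f_N)$, possibly with repetitions, $C_F$ is the number of $\sigma\in\{\pm1\}^N$ such that $(\sigma_k\Phi(f_k))_{k=1}^N$ is separable, and $(F,G)$ denotes concatenation. The symmetric algebra $\Sym(V)=\bigoplus_d\Sym^d(V)$ is the polynomial ring whose space of linear forms is $V$. Linear forms have degree one throughout. The Hilbert series of a graded vector space $U$ is $\sum_d(\dim U_d)t^d$.

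\section{Fundamentals of function-counting theory}\label{app:cover}

\begin{enumerate}[label=(B\arabic*)]
\item\label{B:gordan} \emph{Gordan's theorem.} A finite list of vectors is separable if and only if no nontrivial nonnegative combination of its entries vanishes.

\item\label{B:rec} \emph{Cover's recursion} \cite{Cover65}. Let $U$ be a finite list, let $v\ne0$, and let $\bar U$ be the orthogonal projection of $U$ onto $v^\perp$. Then
\[
\mathbf 1_{\{(U,v)\text{ separable}\}}+\mathbf 1_{\{(U,-v)\text{ separable}\}}
=\mathbf 1_{\{U\text{ separable}\}}+\mathbf 1_{\{\bar U\text{ separable}\}}.
\]
Indeed, the vectors $w$ that separate $U$ form an open convex set. If nonempty, it meets at least one side of $v^\perp$, and it meets both sides if and only if it meets $v^\perp$.

\item\label{B:cover} \emph{The function-counting theorem} \cite{Cover65}. If $N\ge1$ vectors in $\R^r$ are in general position, meaning that any $\min\{N,r\}$ of them are linearly independent, then the number of their separable signings is
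\[
C(N,r)=2\sum_{k=0}^{r-1}\binom{N-1}{k}.
\]

\item\label{B:winder} \emph{Winder's formula} \cite{Winder66}. For every $F$, we have $C_F=\sum_{S\subseteq[N]}(-1)^{|S|-\rk S}$, where ranks refer to the vectors $\Phi(f_k)$. Moreover, $C_F$ is at most the number of $S\subseteq[N]$ with $\rk S=|S|$. Both statements follow from \ref{B:rec} by induction on $N$. If some $\Phi(f_k)$ is zero, both sides of the formula vanish.
\end{enumerate}

\section{Combinatorial intersection cohomology}\label{app:ih}

Let $\Gamma$ be a pointed polyhedral cone in a real vector space; it need not be rational. For a face $\tau$, let $\mathcal A_\tau$ be the ring of polynomial functions on the span of $\tau$. A sheaf $\mathcal E$ on the faces of $\Gamma$ consists of graded $\mathcal A_\tau$-modules $\mathcal E(\tau)$ with compatible restriction maps to smaller faces. We write $\mathcal E(\partial\tau)$ for the module of compatible families on the proper faces of $\tau$.

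\begin{theorem}[\cite{BBFK02,BL03,Karu04}]\label{thm:ih}
There is a sheaf $\mathcal E$ on the faces of $\Gamma$ with $\mathcal E(\{0\})=\R$ such that, for every face $\tau\ne\{0\}$:
\begin{enumerate}[label=(\roman*)]
\item $\mathcal E(\tau)$ is a free $\mathcal A_\tau$-module with a finite homogeneous basis, in degrees $d_1,\dots,d_n\ge0$, and $\mathcal E(\tau)\to\mathcal E(\partial\tau)$ is bijective modulo the homogeneous maximal ideal of $\mathcal A_\tau$;
\item the kernel of $\mathcal E(\tau)\to\mathcal E(\partial\tau)$ is a free $\mathcal A_\tau$-module with a homogeneous basis in degrees $\dim\tau-d_1,\dots,\dim\tau-d_n$;
\item $2d_i<\dim\tau$ for all $i$.
\end{enumerate}
\end{theorem}

Property (i) defines the \emph{minimal extension sheaf} of \cite{BBFK02}. Property (ii) is the Poincar\'e duality theorem of \cite{BBFK02} for the fan of faces of $\tau$. Property (iii) is the degree bound that follows from Karu's hard Lefschetz theorem \cite{Karu04}; see \cite[Theorem~2.6]{Braden06}, whose grading convention we follow.

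\end{document}
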